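\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Tt}{\tilde T}
\newcommand{\eff}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\setlist[enumerate]{label=\textup{(\alph*)},leftmargin=2.2em}

\title{The Price of a Marginal Analysis Is $\pi^2/6$:
Optimal Covariate-adjusted Tests for Time-to-Event Endpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a randomized survival trial, prognostic covariates can enter the analysis
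through a conditional Cox model, or through an adjustment that keeps the
marginal null hypothesis of equal survival curves. Augmentation,
propensity-score weighting and calibration weighting all take the second
route, and they agree to first order. We determine how much power that route
can deliver. When the data follow a Cox model, the best marginal test has
worst-case Pitman efficiency exactly $6/\pi^2\approx0.608$ relative to the
correctly specified Cox test. The worst case is taken over all covariate
distributions, risk scores, baseline hazards and independent censoring
distributions. The bound is attained by a single test that rebalances the risk
sets during follow-up and learns how to weight time. This test fits no
regression model, has a closed-form variance, and has asymptotic level at most
$\alpha$ uniformly over the nonparametric marginal null. Under the usual
positivity condition it reaches the power envelope at every Cox law. In
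contrast, the covariate-adjusted log-rank test has worst-case efficiency zero,
even with optimal augmentation. We also show that no test has a positive
guarantee if it must remain valid whenever censoring is only marginally
independent of failure, and we give explicit sample-size bounds in terms of
prognostic strength.
\end{abstract}

\section{Introduction}

A randomized survival trial with prognostic baseline covariates can be analyzed
in two ways. The covariates can be entered in a Cox model. If the model is
right, the resulting test is locally most powerful, but it addresses the
\emph{conditional} hypothesis that treatment has no effect at any covariate
value. Alternatively, the analysis can keep the \emph{marginal} hypothesis that
the two population survival curves agree, and use the covariates only to remove
noise. Regulatory guidance admits both \citep{fda}. A marginal analysis needs
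no outcome model, and a trialist who chooses it for that reason will want to
know how much power has been given up.

Marginal adjustment has developed along two lines. \emph{Augmentation} subtracts
from the log-rank score its regression on the covariates, fitted linearly
\citep{lu,ye} or flexibly \citep{zwx}. \emph{Weighting} balances the arms before
they are compared. \citet{source} proved that stable balancing weights, entropy
balancing and estimated propensity weights all reproduce the augmented score to
first order. By expanding a Cox model around zero covariate effect, they also
showed that the variance reduction increases with prognostic strength to
leading order. Later work improves finite-sample behavior \citep{krotka,zhu}.
The efficiency guarantees in this literature are relative to the unadjusted
analysis. They leave open whether the common limit of these methods is the best
marginal test, and how far the best marginal test falls short of the Cox test.

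Another literature does take the Cox test as its benchmark, but for particular
statistics: the log-rank test with omitted covariates \citep{lagakos}, optimally
weighted rank tests that do not use the covariates \citep{oakes}, and log-rank
tests under covariate-adaptive randomization \citep{yeshao}. We know of no sharp
comparison that covers all covariate-adjusted marginal tests.

In this paper, we show that the comparison is governed by one constant. A
suitable marginal test never needs more than $\pi^2/6\approx1.645$ times as many
events as the correctly specified Cox test, and no marginal test achieves a
smaller factor. For the augmented and weighted log-rank tests the factor is
unbounded. The result has the form of the bound of \citet{hodges} for the
Wilcoxon test. The number $6/\pi^2$ is classical as the efficiency of least
squares on log failure times in uncensored exponential regression \citep{cox},
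and that calculation underlies our lower bound when there is no censoring. What
is new is that the bound survives every independent censoring distribution,
that no valid test improves on it, and that one model-free test attains it. The
test is built from the stratified Kaplan--Meier estimator of \citet{malani} and
\citet{murray96} and the survival contrasts of \citet{pepe} and
\citet{murray01}.

Section~\ref{sec:background} sets out the hypotheses and the benchmark.
Section~\ref{sec:main} constructs the test and states the theorems.
Section~\ref{sec:practical} draws practical consequences, and
Section~\ref{sec:discussion} discusses limitations. All proofs are in the
Supplementary Material.

\section{Background: Marginal and Conditional Survival Tests}
\label{sec:background}

\subsection{Trial setup, notation, and null hypotheses}

We observe $n$ independent copies of $O=(X,A,\Tt,\delta)$. The baseline
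covariate $X$ takes values in a Euclidean space. The treatment $A\in\{0,1\}$ is
independent of $X$, with fixed $p=\Pr(A=1)\in(0,1)$. We put $p_1=p$ and
$p_0=1-p$, and reserve $\pi$ for the circle constant. The failure time
$T\in(0,\infty)$ has a continuous distribution given $(A,X)$. The censoring time
$C$ takes values in $[0,\infty]$, and $\Tt=T\wedge C$, $\delta=\one\{T\le C\}$.
Write $Y(t)=\one\{\Tt\ge t\}$, $N(t)=\delta\one\{\Tt\le t\}$, and
\[
S_j(t)=\Pr(T>t\mid A=j),\qquad G_j(t)=\Pr(C\ge t\mid A=j),\qquad
\Delta=S_1-S_0 .
\]

Let $\mathcal M$ be the set of such laws with $C\perp(T,X)\mid A$. This is
condition (C) in the arXiv version of \citet{ye}. The marginal null and the
larger null of no benefit are
\[
\cH=\{P\in\mathcal M:\Delta\equiv0\},\qquad
\cH_{\le}=\{P\in\mathcal M:\Delta(t)\le0\text{ for all }t\}.
\]
\citet{source} assume only $C\perp T\mid A$. We write $\cH_w\supset\cH$ for the
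null $\Delta\equiv0$ under that weaker assumption. Fix $\alpha\in(0,1/2)$ and
let $z_\alpha=\Phi^{-1}(1-\alpha)$. A sequence of tests is \emph{valid} for a
null class if $\limsup_n\sup_P\Pr_P(\text{reject})\le\alpha$, with the supremum
taken over the class.

\subsection{The Cox benchmark and the augmented log-rank test}

Validity is required without a model. Power is evaluated where the conditional
analysis is at its best.

\begin{definition}[Cox laws and efficiency]\label{def:cox}
A \emph{Cox law} is a law $P$ under which $A$, $C$ and $(T,X)$ are independent,
$D=\Pr(\delta=1)>0$, and $T$ has conditional cumulative hazard
$\Lambda(t\mid X)=r(X)\Lambda_0(t)$. Here $r$ is any positive measurable
function and $\Lambda_0$ is any increasing bijection of $[0,\infty)$. For
$\gamma>0$, the alternative $P_{n,\gamma}$ multiplies this cumulative hazard by
$\exp\{-\gamma(A-p)/\sqrt n\}$. A test has \emph{efficiency} $\eff$ at $P$ if,
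for every $\gamma>0$, its power under $P_{n,\gamma}$ tends to
\[
\Phi\bigl(\gamma\sqrt{\eff\,p(1-p)D}-z_\alpha\bigr).
\]
It has efficiency \emph{at most} $\eff$ if this number bounds the limit superior
of its power.
\end{definition}

At a Cox law write $G=G_0=G_1$, $S(t\mid X)=e^{-\Lambda(t\mid X)}$, and
\[
M(t)=N(t)-\Lambda(t\wedge\Tt\mid X),\qquad M_\infty=\delta-\Lambda(\Tt\mid X).
\]
The score for $\gamma$ is proportional to $(A-p)M_\infty$, and $\E M_\infty^2=D$.
The correctly specified Cox test therefore has efficiency one
\citep{schoenfeld}. A test of efficiency $\eff$ needs $1/\eff$ times as many
subjects, and events, to match it.

An augmented log-rank statistic is asymptotically a standardized sum of terms
\begin{equation}\label{eq:aug}
-(A-p)\{f(\Tt,\delta)-m(X)\}.
\end{equation}
Here $f$ is the martingale residual for the marginal hazard over the analysis
window, and $m$ is the limiting augmentation. By \citet{source}, the
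balancing-weighted log-rank statistics have the same form. Le Cam's third lemma
gives the efficiency
\begin{equation}\label{eq:augeff}
\{\E(fM_\infty)\}^2\big/\bigl\{D\,\E(f-m)^2\bigr\}.
\end{equation}
Adjustment lowers the denominator. It does not change the numerator, which can
be small when patients differ widely in risk.

\section{A Risk-Set Balancing Route and Its Optimality}\label{sec:main}

\subsection{Weighting: balance throughout follow-up}

Fix nested Borel partitions $\mathcal P_K$ of the covariate space, with at most
$K$ cells each, that together generate the Borel sets. Fix also distinct times
$t_1,t_2,\ldots$ that are dense in $(0,\infty)$. The test uses $\mathcal P_K$,
the times $t_1,\ldots,t_K$ and a regularization level $\eps$, where
\begin{equation}\label{eq:tuning}
K=K_n\to\infty,\qquad \eps=\eps_n\to0,\qquad K/\eps=n^{o(1)} .
\end{equation}
Let $n_k$ be the number of subjects in cell $k$, and $n_{jk}$ the number of
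these in arm $j$. Let $N_{jk}$ and $Y_{jk}$ be their summed counting and at-risk
processes.

Give each subject in arm $j$ and cell $k$ the initial mass $n_k/(n\,n_{jk})$.
These are the stable balancing weights, and also the entropy balancing weights,
for the cell indicators. Whenever a subject is censored, share that subject's
mass equally among those still at risk in the same arm and cell. This is
redistribution to the right \citep{efron,malani}. As long as anyone in the cell
remains at risk, its uncensored subjects keep the total mass $n_k/n$. One minus
the mass that has failed by time $t$ is
\[
\hat S_j(t)=\sum_k\frac{n_k}{n}\hat S_{jk}(t),
\]
where $\hat S_{jk}$ is the Kaplan--Meier estimator in arm $j$ and cell $k$. It is
held constant after the last observation, and equals one if $n_{jk}=0$.

\subsection{Weighted survival contrast}

Put $\hat\Delta=\hat S_1-\hat S_0$ and $\hat\Delta_k=\hat S_{1k}-\hat S_{0k}$.
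With $\ell(x)=-x\log x$ and $\ell(0)=0$, define
\begin{align}
\hat V(s,t)&=\sum_{j,k}\frac{n_k^2}{n}\hat S_{jk}(s)\hat S_{jk}(t)
 \int_0^{s\wedge t}\frac{dN_{jk}}{Y_{jk}^2}
 +\sum_k\frac{n_k}{n}(\hat\Delta_k-\hat\Delta)(s)\,(\hat\Delta_k-\hat\Delta)(t),
 \label{eq:Vhat}\\
\hat\mu(t)&=\sum_{j,k}\frac{n_k}{n}\,p_j\,\ell\{\hat S_{jk}(t)\},\qquad
\hat\omega(t)=\Bigl\{\min_j\frac1n\sum_kY_{jk}(t)-\eps\Bigr\}_+ .\notag
\end{align}
The function $\hat\mu$ estimates how a constant conditional hazard ratio would
move the marginal survival curve. The function $\hat\omega$ tapers times with
few subjects at risk. Regard all of these as vectors or matrices indexed by
$t_1,\ldots,t_K$. The time weights and the test statistic are
\begin{equation}\label{eq:test}
\hat\nu=\arg\max_{\nu\in\mathbb R^K}
\Bigl\{2\nu^\top\hat\mu-\nu^\top\hat V\nu
-\eps\sum_l\frac{\nu_l^2}{\hat\omega(t_l)^2}\Bigr\},
\qquad
\Gamma=\frac{\sqrt n\,\hat\nu^\top\hat\Delta}{\hat s},
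\end{equation}
where $\hat s^2=\hat\nu^\top\hat V\hat\nu+\eps$, and $\nu_l$ is set to zero when
$\hat\omega(t_l)=0$. The test rejects when $\Gamma>z_\alpha$. The statistic
$\Gamma_+$ is defined in the same way with the constraint $\nu\ge0$.

\subsection{The power envelope for marginal tests}

At a Cox law, and for $t$ with $G(t)>0$, let
\begin{equation}\label{eq:phi}
\varphi_t=S(t\mid X)\int_0^t\frac{dM(u)}{S(u\mid X)G(u)} .
\end{equation}
Up to sign, this is the martingale part of the efficient influence function for
a survival probability \citep{robins}. Define
\begin{align*}
\mu(t)&=\E(\varphi_tM_\infty)=\E\,\ell\{S(t\mid X)\},\\
\Sigma(s,t)&=\E(\varphi_s\varphi_t)
=\E\Bigl\{S(s\mid X)S(t\mid X)\int_0^{s\wedge t}
\frac{d\Lambda(u\mid X)}{S(u\mid X)G(u)}\Bigr\},
\end{align*}
and
\begin{equation}\label{eq:envelope}
\eff^*(P)=\frac1D\sup_\nu\Bigl\{2\int\mu\,d\nu-\iint\Sigma\,d\nu\,d\nu\Bigr\}
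=\frac1D\sup_\nu\frac{(\int\mu\,d\nu)^2}{\iint\Sigma\,d\nu\,d\nu}.
\end{equation}
The suprema run over finitely supported signed measures on $\{t:G(t)>0\}$, with
$0/0=0$. Restricting to $\nu\ge0$ defines $\eff^*_+(P)\le\eff^*(P)$.

\begin{theorem}[Power envelope and its attainment]\label{thm:envelope}
Assume \eqref{eq:tuning}.
\begin{enumerate}
\item The test $\Gamma$ is valid for $\cH$, and $\Gamma_+$ is valid for
$\cH_\le$.
\item At every Cox law, $\Gamma$ has efficiency $\eff^*(P)$ and $\Gamma_+$ has
efficiency $\eff_+^*(P)$.
\item At every Cox law with $\inf\{G(t):G(t)>0\}>0$, every test valid for $\cH$
has efficiency at most $\eff^*(P)$. At such a law, $\eff^*(P)<1$ unless $r(X)$
is almost surely constant.
\end{enumerate}
\end{theorem}

The condition in (c) says that follow-up ends at some $\tau\le\infty$ with
$\Pr(C=\tau)>0$.

\begin{remark}\label{rem:local}
The proof of (c) uses the level only along null laws whose observed-data density
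relative to $P$ is $1+n^{-1/2}(A-p)\tilde g$. The function $\tilde g$ is bounded
and orthogonal to all functions of $X$ and all functions of $(\Tt,\delta)$. Every
statistic of the form \eqref{eq:aug} keeps its level along these laws. Hence, at
every Cox law covered by (c), $\Gamma$ is at least as efficient as every
augmented or balancing-weighted log-rank test.
\end{remark}

\subsection{The sharp constant}

The envelope depends on the distribution of the risk score and on the censoring
pattern. Our main result identifies its infimum.

\begin{theorem}[The price of a marginal analysis]\label{thm:main}
\leavevmode
\begin{enumerate}
\item At every Cox law, $\eff^*(P)\ge\eff_+^*(P)\ge6/\pi^2$.
\item If there is no censoring and $\log r(X)$ is normal with variance
$\sigma^2>0$, then
\[
\eff^*(P)\le\min\Bigl\{\frac6{\pi^2}+\frac{1}{5/2+3\sigma^2},\;
1-\frac{\sigma^2}{1+5\sigma^2}\Bigr\}.
\]
\end{enumerate}
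Consequently, $6/\pi^2$ is the largest efficiency that a test valid for $\cH$ can
guarantee at all Cox laws. The same holds for $\cH_\le$. The tests $\Gamma$ and
$\Gamma_+$ provide this guarantee.
\end{theorem}

The last assertions follow from Theorem~\ref{thm:envelope} on letting
$\sigma\to\infty$ in (b). Part (a) is proved with the explicit time weight
\begin{equation}\label{eq:universal}
\nu(dt)=G(t)\,d\log\Lambda_0(t)+\tfrac12\Pr(C\in dt),
\end{equation}
which does not involve the distribution of the risk score. The first term
compares restricted means on the scale $\log\Lambda_0(T)$. On that scale
treatment shifts every patient by the same amount, so averaging over patients
does not attenuate the effect. The second term adds half of the survival
difference at the censoring time.

\subsection{Where no guarantee is possible}

Theorem~\ref{thm:main} uses a free choice of time weights, censoring that is
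independent of the covariates, and proportional covariate effects under the
alternative. If any one of these is removed, the constant becomes zero.

\begin{theorem}[Three settings with an unbounded price]\label{thm:fail}
\leavevmode
\begin{enumerate}
\item Let $X$ be uniform on $(0,1)$, $r(X)=e^{LX}$, $\Lambda_0(t)=t$ and
$C\equiv1$. As $L\to\infty$, the augmented log-rank test has efficiency
$O\{(\log L)^2/L\}$, uniformly over all augmentations $m$.
\item Let $\log r(X)$ be normal with variance $\sigma^2$. Let $C=0$ with
probability $q\in(0,1)$ and $C=\infty$ otherwise. Every test valid for $\cH_w$
has efficiency at most $(1+q\sigma^2)^{-1}$. So does every statistic of the form
\eqref{eq:aug}, for any square-integrable $f$ and $m$.
\item Suppose there is no censoring, and replace the hazard in
Definition~\ref{def:cox} by $-\log(1-q)$ on $[0,1]$ and $r(X)$ afterwards, with
$q$ and $r$ as in \textup{(b)}. Every test valid for $\cH$ has efficiency at
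most $\{\sqrt q+(1+q\sigma^2)^{-1/2}\}^2$.
\end{enumerate}
\end{theorem}

The laws in (a) and (b) are Cox laws, so $\Gamma$ has efficiency at least
$6/\pi^2$ at both. Part (a) shows that no enrichment of the covariate basis
repairs the log-rank time weight. Part (b) shows that baseline balance is not
enough for any time weight, even when the dropout fraction is arbitrarily small.

\section{Practical Recommendations}\label{sec:practical}

\subsection{Prognostic strength and sample size}

The event count given by the formula of \citet{schoenfeld} for a
\emph{conditional} hazard ratio should be inflated if the primary analysis is
marginal. For $\Gamma$ the asymptotic inflation factor is $1/\eff^*(P)$. It can
be evaluated for a planning model from \eqref{eq:envelope}, and it never exceeds
$1.645$.

Theorem~\ref{thm:main}(b) shows that much of this price is paid at moderate
prognostic strength. With complete follow-up and a normal log risk score, every
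valid marginal test needs at least $12\%$, $26\%$ and $47\%$ more events than the
Cox test when $\sigma=1/2$, $1$ and $2$, respectively. For small $\sigma$, the
expansion of \citet{source} gives a relative variance reduction of about
$\sigma^2$ in this setting. The loss that no marginal adjustment can recover is
at least $\sigma^2-5\sigma^4$, which is equally large to leading order.

The price is small when no patient is likely to have an event.

\begin{proposition}[Low-risk trials]\label{prop:low}
If $\Lambda(C\mid X)\le b$ almost surely at a Cox law, then
$\eff_+^*(P)\ge1-b^2/3$.
\end{proposition}

For example, if no patient's risk over the longest follow-up exceeds $25\%$,
the efficiency exceeds $0.97$. In such a trial, power gives little reason to
prefer the conditional analysis.

\subsection{Variance estimation and interpretation}

The variance \eqref{eq:Vhat} needs no resampling. Its second sum must be kept
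under the null, because equal marginal curves do not imply equal curves within
cells. The proof of Theorem~\ref{thm:envelope}(a) also shows that
$\hat\nu^\top\hat\Delta\pm z_{\alpha/2}\hat s/\sqrt n$ covers the data-dependent
contrast $\hat\nu^\top\Delta$ with asymptotic probability at least $1-\alpha$,
uniformly over $\mathcal M$. For a claim of benefit, $\Gamma_+$ is preferable.
Its rejection supports $S_1(t)>S_0(t)$ for some $t$, and it has the same
worst-case efficiency as $\Gamma$.

\section{Discussion}\label{sec:discussion}

Under a Cox model with independent censoring, the cost of keeping the marginal
hypothesis is at most a factor $\pi^2/6$ in sample size, and this factor is
sharp. The adjustments unified by \citet{source} can cost arbitrarily more. This
does not conflict with their equivalence theorem, which concerns fixed baseline
weights and the log-rank score. The improvement comes from changing the weight
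given to each time and from restoring balance after censoring.

The results have limits. They are local and asymptotic, and they assume simple
randomization. We report no simulations, and \eqref{eq:tuning} does not say how
to tune the test in a trial of given size. Partitions are impractical with many
covariates, in which case $X$ should be a prespecified prognostic score. The
examples in Theorem~\ref{thm:fail} need very strong covariates, so they do not
imply large gains over the adjusted log-rank test in typical trials. Finally,
$\Gamma$ tests the same equality of survival curves as the log-rank test, but it
does not estimate the marginal hazard ratio, and we claim no optimality against
alternatives outside the Cox model.

\newpage
\appendix
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{theorem}{0}\renewcommand{\thetheorem}{S\arabic{theorem}}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
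\part*{Supplementary Material}

\paragraph{Conventions.}
The norm $\|\cdot\|$ is the $L^2$ norm for random variables, and the Euclidean
or operator norm for vectors or matrices. At a Cox law, let $\mathcal T$ be the
closed space of integrals $\int\chi(u,X)\,dM(u)$ with
\[
\Bigl\|\int\chi\,dM\Bigr\|^2
=\E\int\chi^2\,G(u)S(u\mid X)\,d\Lambda(u\mid X)<\infty .
\]
Let $\mathcal V\subset\mathcal T$ be the closed span of the $\varphi_t$. By
\eqref{eq:envelope}, $D\eff^*$ is the squared norm of the projection of
$M_\infty$ on $\mathcal V$.

Let $M^F(t)=\one\{T\le t\}-\Lambda(t\wedge T\mid X)$ be the uncensored
martingale. Averaging over $C$ gives the first identity below, and optional
stopping at $C$ gives the second for bounded $\chi$:
\begin{equation}\label{eq:cond}
\E\Bigl(\int\chi\,dM\Bigm|T,X\Bigr)=\int G\chi\,dM^F,\qquad
\E\Bigl(\int\chi\,dM^F\Bigm|O\Bigr)=\int\chi\,dM .
\end{equation}
Since $d\Lambda/S=d(1/S)$, the first identity yields
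\begin{equation}\label{eq:condphi}
\E(\varphi_t\mid T,X)=S(t\mid X)-\one\{T>t\}.
\end{equation}

If $G(t_*)>0$, then $\mu$ and $\Sigma$ are continuous on $[0,t_*]$ and
$[0,t_*]^2$. The suprema defining $\eff^*$ and $\eff_+^*$ are therefore
unchanged if $\nu$ may be any finite measure on such an interval (signed or
nonnegative, respectively). They are also unchanged if $\nu$ must be supported
on finitely many grid points. In Sections~\ref{s:constant} and~\ref{s:upper} we
rescale time so that $\Lambda_0(t)=t$. This changes neither the envelopes nor
the null classes. We write $r=r(X)$, $F(x)=1-e^{-x}$ and $\zeta=\pi^2/6$.

\section{The sharp constant}\label{s:constant}

\paragraph{Roadmap.}
\begin{description}[nosep]
\item[Step 1 (Lemma~\ref{lem:mix}).] Reduce all censoring and risk distributions
to an inequality in one variable.
\item[Step 2 (Lemma~\ref{lem:key}).] Prove that inequality by convexity.
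\item[Step 3 (Lemma~\ref{lem:ladder}).] Bound the envelope for a normal log risk
score.
\end{description}

\subsection{Step 1 -- Reduction to one risk level and one censoring time}

For a nonnegative measure $\kappa$ on $(0,1]$, finite on compact subsets, put
\[
a_\kappa(x)=\int xs\,e^{-xs}\kappa(ds),\qquad
v_\kappa(x)=\iint F\{x(s\wedge t)\}e^{-x(s\vee t)}\kappa(ds)\kappa(dt).
\]

\begin{lemma}\label{lem:mix}
Let $b\le\infty$. Suppose that $v_\kappa$ is bounded and that
$2a_\kappa(x)-v_\kappa(x)\ge\eff F(x)$ for all finite $x\in[0,b]$. Then
$\eff_+^*(P)\ge\eff$ at every Cox law with $rC\le b$ almost surely.
\end{lemma}

\begin{proof}
Fix a finite $t_*>0$ with $G(t_*)>0$ and let $C'=C\wedge t_*$. For $c>0$ let
$\nu_c$ be the image of $\kappa$ under $s\mapsto cs$, and let $\nu_0=0$. Put
$\nu=\E\nu_{C'}$ and
\[
R_c(u,r)=\int_{[u,\infty)}e^{-r(s-u)}\nu_c(ds).
\]
Write $\E_C$ for expectation over $C$ alone. Since $R_c(u,r)=0$ for $u>c$,
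Cauchy--Schwarz gives $\{\E_CR_{C'}(u,r)\}^2\le G(u)\,\E_C\{R_{C'}(u,r)^2\}$.
By Tonelli's theorem,
\[
\iint\Sigma\,d\nu\,d\nu
=\E\int_0^{t_*}\frac{\{\E_CR_{C'}(u,r)\}^2}{G(u)}\,re^{-ru}\,du
\le\E\int_0^{t_*}R_{C'}(u,r)^2\,re^{-ru}\,du=\E\,v_\kappa(rC').
\]
The last equality uses
$e^{-r(s+t)}\int_0^{s\wedge t}re^{ru}du=F\{r(s\wedge t)\}e^{-r(s\vee t)}$.
Likewise $\int\mu\,d\nu=\E\,a_\kappa(rC')$.

The restrictions of $\nu$ to $[t,t_*]$, $t>0$, are finite, and $\mu,\Sigma\ge0$.
Monotone convergence as $t\downarrow0$ gives
\[
D\eff_+^*\ge\E\{2a_\kappa(rC')-v_\kappa(rC')\}
\ge\eff\,\E F(rC')=\eff\Pr(T\le C\wedge t_*).
\]
Let $t_*$ increase to $\sup\{t:G(t)>0\}$. The last probability tends to $D$,
because $T$ has no atoms.
\end{proof}

\subsection{Step 2 -- A convexity inequality}

\begin{lemma}\label{lem:key}
Let $\kappa$ be the measure $ds/s$ on $(0,1]$ plus an atom of mass $1/2$ at $1$.
Then, for all $x\ge0$,
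\[
a_\kappa(x)=F(x)+\tfrac12xe^{-x},\qquad
v_\kappa(x)\le\zeta\{F(x)+xe^{-x}\}.
\]
\end{lemma}

\begin{proof}
The formula for $a_\kappa$ is immediate. Let $I(x)=\int_0^xF(s)\,ds/s$. Splitting
$\kappa$ into its two parts gives
\[
v_\kappa(x)=\tfrac14F(x)e^{-x}+I(x)e^{-x}+2\int_0^xe^{-t}\frac{I(t)}t\,dt .
\]
Integration by parts shows that $I(t)/t=\int_0^1e^{-ts}\log(1/s)\,ds$. Hence
\[
2\int_x^\infty e^{-t}\frac{I(t)}{t}\,dt=e^{-x}Q(x),\qquad
Q(x)=2\int_0^1e^{-xs}\,\frac{\log(1/s)}{1+s}\,ds .
\]
From $\int_0^1\log(1/s)(1+s)^{-1}ds=\pi^2/12$ and $\int_0^1\log(1/s)\,ds=1$ we get
$Q(0)=\zeta$ and $Q'(0)=\zeta-2$. Thus $v_\kappa=\zeta+e^{-x}(F/4+I-Q)$, and
\[
\zeta\{F(x)+xe^{-x}\}-v_\kappa(x)=e^{-x}H(x),\qquad
H(x)=Q(x)-\tfrac14F(x)-I(x)+\zeta(x-1).
\]
The function $Q$ is convex. The function $F$ is concave, and so is $I$, because
$I'(x)=F(x)/x$ decreases. Therefore $H$ is convex. Moreover $H(0)=0$ and
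\[
H'(0)=(\zeta-2)-\tfrac14-1+\zeta=\frac{\pi^2}{3}-\frac{13}{4}>0 .
\]
It follows that $H\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
With $\kappa$ as in Lemma~\ref{lem:key},
\[
2a_{\kappa/\zeta}-v_{\kappa/\zeta}
=\zeta^{-1}(2F+xe^{-x})-\zeta^{-2}v_\kappa\ge F/\zeta .
\]
Apply Lemma~\ref{lem:mix} with $b=\infty$. Up to scale and truncation at $t_*$,
the measure it uses is \eqref{eq:universal}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
Let $\kappa$ be the unit mass at $1$. Comparing power series gives
$\sinh x-x\le(x^2/6)\sinh x$, so
\[
F-(2a_\kappa-v_\kappa)=2e^{-x}(\sinh x-x)\le\frac{x^2}6(1-e^{-2x})
\le\frac{x^2}3F .
\]
Apply Lemma~\ref{lem:mix}.
\end{proof}

\subsection{Step 3 -- Normal log risk scores}

Assume there is no censoring and $\eta=\log r\sim N(0,\sigma^2)$. A nonzero mean
can be absorbed in $\Lambda_0$. Then $W=rT$ is standard exponential and
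independent of $X$, and $M_\infty=1-W$. For a polynomial $v$ put
$(\mathcal Dv)(x)=xv'(x)+(1-x)v(x)$. For bounded measurable $f$, the function
\[
\eta\mapsto\E\{f(T)v(W)\mid\eta\}
=\int_0^\infty f(t)\,v(e^\eta t)\,e^\eta\exp(-e^\eta t)\,dt
\]
is bounded, with bounded derivative $\E\{f(T)\mathcal Dv(W)\mid\eta\}$. Gaussian
integration by parts gives
\begin{equation}\label{eq:stein}
\E\{f(T)\,\mathcal Dv(W)\}=\sigma^{-2}\,\E\{\eta f(T)v(W)\}.
\end{equation}

\begin{lemma}\label{lem:ladder}
For every finitely supported sequence $(v_j)_{j\ge0}$ with $v_0=1$,
\[
\eff^*(P)\le\sum_{j\ge1}j^2(v_{j-1}-v_j)^2+\sigma^{-2}\sum_{j\ge1}v_j^2 .
\]
\end{lemma}

\begin{proof}
The Laguerre polynomials $L_j$ are orthonormal for the law of $W$, with $L_0=1$.
They satisfy $xL_j'=j(L_j-L_{j-1})$ and
$xL_j=(2j+1)L_j-(j+1)L_{j+1}-jL_{j-1}$. Hence
$\mathcal DL_j=(j+1)L_{j+1}-jL_j$. For $v=\sum_jv_jL_j$ this gives
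$\mathcal Dv=\sum_{j\ge1}j(v_{j-1}-v_j)L_j$.

Since $1-x=\mathcal Dv-\mathcal D(v-1)$, applying \eqref{eq:stein} to $v-1$ yields
\[
\E\{f(T)M_\infty\}=\E\{f(T)U\},\qquad
U=\mathcal Dv(W)-\sigma^{-2}\eta\{v(W)-1\}.
\]
We have $\E(U\mid X)=0$, and $\|U\|^2$ is the right side of the lemma. Therefore
$[\E\{f(T)M_\infty\}]^2\le\|U\|^2\,\E\Var\{f(T)\mid X\}$. Without censoring,
$D=1$, and by \eqref{eq:condphi} every $\int\varphi_t\,\nu(dt)$ has the form
$f(T)-\E\{f(T)\mid X\}$ with $f$ bounded. The lemma follows from
\eqref{eq:envelope}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $v_1=\lambda$ and $v_j=0$ for $j\ge2$. The bound is
$(1-\lambda)^2+(4+\sigma^{-2})\lambda^2$, whose minimum is
$1-\sigma^2/(1+5\sigma^2)$.

Next put $c=1/\zeta$, take $v_j=\lambda c\sum_{j<i\le J}i^{-2}$ for $j\ge1$, and
let $J\to\infty$. The first sum in Lemma~\ref{lem:ladder} tends to
\[
\{1-\lambda(1-c)\}^2+\lambda^2c(1-c)=c+(1-c)(1-\lambda)^2 .
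\]
Euler's identity $\sum_{i<l}i^{-1}l^{-2}=\sum_ii^{-3}$ gives
\[
\sum_{j\ge0}\Bigl(\sum_{i>j}i^{-2}\Bigr)^2
=\sum_{i,l\ge1}\frac{i\wedge l}{i^2l^2}=3\sum_{i\ge1}i^{-3}=3.60617\ldots.
\]
Since $\zeta^2=2.70580\ldots$, we get
$\sum_{j\ge1}v_j^2\le\lambda^2(3.6062/2.7058-1)\le\lambda^2/3$. Minimizing
$c+(1-c)(1-\lambda)^2+\lambda^2/(3\sigma^2)$ over $\lambda$ gives
$c+\{(1-c)^{-1}+3\sigma^2\}^{-1}$. Finally, $(1-c)^{-1}>5/2$.
\end{proof}

\section{Upper bounds on power}\label{s:upper}

\paragraph{Roadmap.}
\begin{description}[nosep]
\item[Step 1 (Lemmas~\ref{lem:np} and~\ref{lem:add}).] Bound power by a distance
between scores, and describe the perturbations that preserve two marginal laws.
\item[Step 2.] Identify that distance with the envelope.
\item[Step 3.] Treat the three examples of Theorem~\ref{thm:fail}.
\end{description}

\subsection{Step 1 -- Null perturbations}

\begin{lemma}\label{lem:np}
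Let $\tilde g(X,\Tt,\delta)$ be bounded. Suppose that, for each $\gamma>0$ and all
large $n$, a null class contains a law $Q_n$ whose observed-data density
relative to $P$ is $1-\gamma n^{-1/2}(A-p)\tilde g$. Then every test valid for
that class has efficiency at most $\|M_\infty-\tilde g\|^2/D$.
\end{lemma}

\begin{proof}
The log density of $P_{n,\gamma}$ relative to $P$ is
$\beta\delta-(e^\beta-1)\Lambda(\Tt\mid X)$, where $\beta=-\gamma(A-p)/\sqrt n$.
The variable $\Lambda(\Tt\mid X)$ is bounded by the standard exponential
variable $\Lambda(T\mid X)$. Taylor expansion shows that $P_{n,\gamma}$ and $Q_n$
are locally asymptotically normal, with scores $-\gamma(A-p)M_\infty$ and
$-\gamma(A-p)\tilde g$.

By Le Cam's third lemma \citep[Chapters 6--7]{vdv}, the sample log likelihood
ratio of $P_{n,\gamma}$ to $Q_n$ tends to $N(-\theta^2/2,\theta^2)$ under $Q_n$
and to $N(\theta^2/2,\theta^2)$ under $P_{n,\gamma}$, where
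$\theta^2=\gamma^2p(1-p)\|M_\infty-\tilde g\|^2$. The Neyman--Pearson lemma bounds
the limiting power by $\Phi(\theta-z_\alpha)$.
\end{proof}

For a pair $(Z,X)$, let $\mathcal G$ be the space of bounded functions $g(Z,X)$
with $\E(g\mid Z)=\E(g\mid X)=0$. Such scores arise in models with known
marginals \citep{bickel}. We need a version that does not assume a global lower
bound on the joint density.

\begin{lemma}\label{lem:add}
Let $(Z,X)$ have density $k$ with respect to a product
$\lambda_1\otimes\lambda_2$ of probability measures. Suppose $k$ is bounded away
from zero on each member of an increasing sequence of rectangles whose union has
full product measure. If $u(Z,X)\in L^2$ is orthogonal to $\mathcal G$, then
$u(z,x)=f(z)+m(x)$ almost everywhere for measurable $f$ and $m$. Moreover, $u$
is an $L^2$ limit of such sums with bounded terms.
\end{lemma}

\begin{proof}
Let $a(z)$ and $b(x)$ be bounded functions supported on the sides of one
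rectangle, with $\int a\,d\lambda_1=\int b\,d\lambda_2=0$. Then
$ab/k\in\mathcal G$, so $\iint uab\,d\lambda_1d\lambda_2=0$. On the rectangle $u$
is square integrable for the product measure. Its doubly centered part is
orthogonal to all products and hence vanishes, so $u$ is additive there. The
decomposition is unique up to a constant. Normalizing $f$ to have mean zero on
the first rectangle of positive measure makes the decompositions consistent.

Let $f_J$ and $m_J$ be $f$ and $m$ clipped to $[-J,J]$. Clipping is odd and
$1$-Lipschitz, so $|f_J+m_J|\le|f+m|$. Dominated convergence completes the proof.
\end{proof}

At a Cox law the lemma applies to $Z=(T\wedge C',\one\{T\le C'\})$ for any $C'$
independent of $(T,X)$. Take $\lambda_1$ to be the law of $Z$ when $r\equiv1$,
and $\lambda_2$ the law of $X$. The density at $z=(t,i)$ is $r^ie^{-(r-1)t}$,
which is bounded away from zero on $\{t\le J\}\times\{1/J\le r\le J\}$.

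\subsection{Step 2 -- Proof of Theorem~\ref{thm:envelope}(c)}

Let $\tau=\sup\{t:G(t)>0\}$ and $g_0=\inf\{G(t):G(t)>0\}$. Then $C\le\tau$, and by
left continuity $G(t)\ge g_0$ for all finite $t\le\tau$. Take
$Z=(T\wedge\tau,\one\{T\le\tau\})$.

\medskip\noindent\textbf{Part A: exact null laws.}
Let $g\in\mathcal G$. In arm $j$, give $(Z,X)$ the density
$1-\gamma n^{-1/2}(j-p)g$ relative to $P$. On the event $T>\tau$, let $T-\tau$ be
an independent standard exponential variable, which is never observed. Keep $C$
independent, with its original law. Both arms then have the same law of $X$ and
the same law of $T$, so this law belongs to $\cH$. Lemma~\ref{lem:np} applies
with $\tilde g=\E(g\mid O)$.

Let $\mathcal N$ be the closure of the space of these $\tilde g$. Let $\rho$ be
the residual of $M_\infty$ after projection on $\mathcal N$. Every valid test has
efficiency at most $\|\rho\|^2/D$.

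\medskip\noindent\textbf{Part B: the residual lies in $\mathcal V$.}
A bounded $g(T,X)$ with $\E(g\mid X)=0$ equals $\int\chi\,dM^F$, where
$\chi(t,X)=g(t,X)-\E(g\mid T>t,X)$ \citep{ritov}. By \eqref{eq:cond},
$\mathcal N\subset\mathcal T$, and so $\rho\in\mathcal T$. Define
$\mathcal L\xi=\E(\xi\mid T,X)$. For $\xi=\int\chi\,dM\in\mathcal T$,
\eqref{eq:cond} shows that $\mathcal L\xi$ is a function of $(Z,X)$ and that
\begin{equation}\label{eq:coercive}
\|\mathcal L\xi\|^2=\E\int\chi^2G^2S\,d\Lambda\ge g_0\|\xi\|^2 .
\end{equation}

For $g\in\mathcal G$ we have $\E(g\,\mathcal L\rho)=\E(g\rho)=\E(\tilde g\rho)=0$.
Also $\E(\mathcal L\rho\mid X)=0$. By Lemma~\ref{lem:add}, $\mathcal L\rho$ is a
limit of variables $f(Z)-\E\{f(Z)\mid X\}$. The constants and the indicators
$\one\{T>t\}$, for finite $t\le\tau$, span a dense subspace of $L^2(Z)$. By
\eqref{eq:condphi}, $\mathcal L\rho$ is therefore a limit of variables
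$\mathcal L\xi$ with $\xi$ in the span of the $\varphi_t$. Inequality
\eqref{eq:coercive} gives $\rho\in\mathcal V$. Hence
\[
\|\rho\|^2=\E(\rho M_\infty)\le\|\rho\|\sqrt{D\eff^*},
\]
which proves the bound.

\medskip\noindent\textbf{Part C: strict loss.}
If $\eff^*=1$, then $M_\infty\in\mathcal V$. By \eqref{eq:condphi},
$\mathcal LM_\infty$ is then orthogonal to $\mathcal G$, and it is additive by
Lemma~\ref{lem:add}. But
$\mathcal LM_\infty=G(T)-r(X)\int_0^TG(u)\,du$. Under a product measure, a product
of a function of $x$ and a function of $z$ is additive only if one factor is
constant. The integral is not constant because $D>0$, so $r(X)$ is. \qed

\subsection{Step 3 -- Proof of Theorem~\ref{thm:fail}}

\textbf{Part (a).}
Let $L\ge1$ and let $\bar\Lambda$ be the marginal cumulative hazard. The log-rank
residual is
\[
f=\delta-\bar\Lambda(T\wedge1)=\int\one\{T\le t\}\,\nu(dt)-\bar\Lambda(1),
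\]
where $\nu$ is $d\bar\Lambda$ on $[0,1]$ plus a unit mass at $1$. Thus
$\Cov(f,M_\infty\mid X)=\int rte^{-rt}\nu(dt)$.

On $\{X\le1/L\}$ we have $1\le r\le e$. Hence $\Pr(T>1)\ge e^{-e}/L$, and $\nu$ has
mass at most $4+\log L$. Also
$\E(rte^{-rt})=\{e^{-t}-\exp(-te^L)\}/L\le1/L$. It follows that
$0\le\E(fM_\infty)\le(4+\log L)/L$. Since $\Var(M_\infty\mid X)\le1$,
\[
\E(f-m)^2\ge\E\{\Cov(f,M_\infty\mid X)^2\}\ge\E(re^{-r})^2\ge e^{2-2e}/L .
\]
Finally $D\ge1-e^{-1}$. Substitute these bounds in \eqref{eq:augeff}.

\medskip\noindent\textbf{Part (b).}
Take $Z=(\Tt,\delta)$ and $g\in\mathcal G$. In arm $j$, draw $(T,C)$ from its law
under $P$. Then draw $X$ with density $1-\gamma n^{-1/2}(j-p)g(Z,\cdot)$ relative
to its conditional law given $Z$ under $P$. The laws of $X$ and of $(T,C)$ are
unchanged in each arm, so this law belongs to $\cH_w$. By Lemmas~\ref{lem:np}
and~\ref{lem:add}, every test valid for $\cH_w$ has efficiency at most the
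supremum of \eqref{eq:augeff} over bounded $f$ and $m$. By approximation, this
supremum also bounds \eqref{eq:augeff} for square-integrable $f$ and $m$.

Subtracting a constant from $f$ and $m$, we may write $f=\delta f_1(T)$. Here
$\delta=\one\{C=\infty\}$ is independent of $(T,X)$, $D=1-q$, and
$M_\infty=\delta(1-W)$. Put $a=\E\{f_1(T)(1-W)\}$ and
$m_1(X)=\E\{f_1(T)\mid X\}$. Cauchy--Schwarz gives $\E\Var(f_1\mid X)\ge a^2$.
Identity \eqref{eq:stein} with $v=1$ gives $a=\sigma^{-2}\E(\eta m_1)$, so
$\E m_1^2\ge\sigma^2a^2$. Therefore
\[
\E(f-m)^2\ge\E\Var(f\mid X)
=(1-q)\E\Var(f_1\mid X)+q(1-q)\E m_1^2\ge(1-q)(1+q\sigma^2)a^2 .
\]
Since $\E(fM_\infty)=(1-q)a$, we obtain
\begin{equation}\label{eq:dropout}
\{\E(fM_\infty)\}^2\le\frac{1-q}{1+q\sigma^2}\,\E(f-m)^2 ,
\end{equation}
which proves (b).

\medskip\noindent\textbf{Part (c).}
Take $Z=T$. Relative to the case $r\equiv1$, the density is $1$ for $t\le1$ and
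$re^{-(r-1)(t-1)}$ afterwards, so Lemma~\ref{lem:add} applies. Each
$g\in\mathcal G$ yields laws in $\cH$, and the proof of Lemma~\ref{lem:np} did not
use the form of the hazard. As $D=1$, it suffices to bound $|\E(uM_\infty)|$ over
bounded $u=f(T)-m(X)$ with $\|u\|\le1$.

Write $M_\infty=M(1)+B(1-W)$, where $B=\one\{T>1\}$ and $W=r(T-1)$. The first term
contributes at most $\|M(1)\|=\sqrt q$. For the second, replace $f$ on
$\{T\le1\}$ by its mean over that event. This leaves $\E\{uB(1-W)\}$ unchanged.
It does not increase $\|u\|$, because $T$ and $X$ are independent on that event.
We are now in the setting of \eqref{eq:dropout}, with $B$ in place of $\delta$
and $T-1$ in place of $T$. The second term therefore contributes at most
$(1+q\sigma^2)^{-1/2}$. \qed

\section{Validity and power of the risk-set balanced test}\label{s:test}

\paragraph{Roadmap.}
\begin{description}[nosep]
\item[Step 1 (Lemma~\ref{lem:km}).] Linearize the Kaplan--Meier estimator with no
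lower bound on the survival probability.
\item[Step 2 (Lemma~\ref{lem:cells}).] Combine the cells.
\item[Step 3.] Control the estimated time weights and prove validity.
\item[Step 4.] Compute the local power.
\end{description}

\medskip
Call $R_n$ \emph{negligible} if, for some $c>0$,
$\E\min(|R_n|,1)=O(n^{-c})$ uniformly over the laws, cells and times under
consideration. A sum of $n^{o(1)}$ negligible variables is negligible. So are
positive powers of a negligible variable, and its product with a negligible
variable or with one whose absolute mean is at most $n^{o(1)}$.

We use Lenglart's inequality \citep[Section II.5]{abgk}. For a locally
square-integrable martingale $U$ starting at zero, it states that
\[
\Pr\Bigl(\sup_{u\le t}|U_u|>a\Bigr)\le b/a^2+\Pr(\langle U\rangle_t>b),
\qquad a,b>0 .
\]
A martingale with negligible predictable variation thus has a negligible
supremum.

\subsection{Step 1 -- Uniform Kaplan--Meier linearization}

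\begin{lemma}\label{lem:km}
Consider $m\ge n^{1/5}$ independent subjects with a common continuous survival
function $S=e^{-\Lambda}$ and independent censoring with $G(t)=\Pr(C\ge t)$. Let
$N$, $Y$ and $M$ denote the summed processes, and $\hat S$ the Kaplan--Meier
estimator. Let $\varphi_{i,t}$ be \eqref{eq:phi} for subject $i$, computed without
covariates, and zero if $S(t)=0$. For $s\le t$ with $G(t)\ge\eps/2$, put
\[
v(s,t)=\E(\varphi_{1,s}\varphi_{1,t}),\qquad
\hat v(s,t)=m\hat S(s)\hat S(t)\int_0^s\frac{dN}{Y^2}.
\]
Then $|\varphi_{i,t}|\le2/\eps$ and $0\le v(s,t)\le2S(t)/\eps$. Moreover,
\[
R=\sqrt m\{\hat S(t)-S(t)\}+m^{-1/2}\sum_i\varphi_{i,t}
\qquad\text{and}\qquad \hat v(s,t)-v(s,t)
\]
are negligible.
\end{lemma}

\begin{proof}
The two bounds follow from $\int_0^td\Lambda/S=1/S(t)-1$. Put $y=SG$.

\medskip\noindent\textbf{Case 1: $S(t)\ge m^{-3/4}$.}
The process $Y/(my)$ is a mean-one martingale on $[0,t]$ in its own filtration.
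Its variance is at most $1/\{my(t)\}\le2\eps^{-1}m^{-1/4}$. By Kolmogorov's
maximal inequality, $\sup_{[0,t]}|Y/(my)-1|$ is negligible.

On $\{Y(t)>0\}$, Duhamel's identity \citep[Section IV.3]{abgk} gives
\[
\frac{\hat S(u)}{S(u)}-1=-\int_0^u\frac{\hat S(w-)}{S(w)}\frac{dM(w)}{Y(w)},
\qquad u\le t .
\]
Set $1/Y=0$ when $Y=0$, and stop the martingale on the right when $\hat S/S$ first
reaches $2$. When $Y\ge my/2$ on $[0,t]$, its predictable variation is at most
$8\int_0^td\Lambda/(my)\le16\eps^{-1}m^{-1/4}$. The stopped martingale is thus
uniformly negligible. In particular, stopping occurs with polynomially small
probability, so $\sup_{[0,t]}|\hat S/S-1|$ is negligible.

On $\{Y(t)>0\}$ we now have
\[
R=-\sqrt m\,S(t)\int_0^t\xi(u)\frac{dM(u)}{my(u)},\qquad
\xi(u)=\frac{\hat S(u-)}{S(u)}\frac{my(u)}{Y(u)}-1 .
\]
The predictable variation is at most
$v(t,t)\sup\xi^2\,\sup\{Y/(my)\}$, which is negligible. Hence $R$ is negligible.

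Next, $mS(s)S(t)\int_0^sdN/(my)^2$ is an average of $m$ independent variables
with mean $v(s,t)$, each bounded by $4/\eps^2$. The variable $\hat v(s,t)$ equals
this average times one plus a negligible term. Hence $\hat v(s,t)-v(s,t)$ is
negligible.

\medskip\noindent\textbf{Case 2: $S(t)<m^{-3/4}$.}
Choose $t'<t$ with $S(t')=m^{-3/4}$. By Case 1,
$\sqrt m\,\hat S(t)\le\sqrt m\,\hat S(t')$ is negligible. So is $\sqrt m\,S(t)$.
The sum in $R$ has variance $v(t,t)\le2\eps^{-1}m^{-3/4}$. Thus $R$ is negligible.

The values of $Y$ at the event times are distinct positive integers. Hence
$\hat v(t,t)\le2m\hat S(t)^2$ is negligible. This settles $s=t$ in both cases.
For $s<t$, use $\hat v(s,t)^2\le\hat v(s,s)\hat v(t,t)$ and
$v(s,t)\le2\eps^{-1}m^{-3/4}$.
\end{proof}

\subsection{Step 2 -- Combining the cells}

Fix $P\in\mathcal M$. Let $w_k$ be the probability of cell $k$, $S_{jk}$ the
survival function in arm $j$ and cell $k$, and $\Delta_k=S_{1k}-S_{0k}$.
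Randomization gives $\Delta=\sum_kw_k\Delta_k$. Put
\[
\mu_K(t)=\sum_{j,k}w_kp_j\,\ell\{S_{jk}(t)\},\qquad
\omega(t)=\bigl\{\min_jp_jS_j(t)G_j(t)-\eps\bigr\}_+ .
\]
At grid points with $\min_jG_j(t)<\eps/2$ we have $\omega(t)=0$. By Chebyshev's
inequality, $\hat\omega$ also vanishes at all such points, outside an event of
probability at most $K/(n\eps^2)$. We discard these points from now on.

For a subject in cell $k$, let $\varphi_{jk,t}$ be the variable of
Lemma~\ref{lem:km} built from $S_{jk}$ and $G_j$. Define
\[
\psi_t=\Delta_k(t)-\Delta(t)-\frac Ap\varphi_{1k,t}+\frac{1-A}{1-p}\varphi_{0k,t}.
\]
This has mean zero and is bounded by a constant times $1/\eps$. With $v_{jk}$ as
in Lemma~\ref{lem:km}, its covariance is
\[
V_K(s,t)=\sum_{j,k}\frac{w_k}{p_j}v_{jk}(s,t)
+\sum_kw_k(\Delta_k-\Delta)(s)\,(\Delta_k-\Delta)(t).
\]

\begin{lemma}\label{lem:cells}
Uniformly over $\mathcal M$, the entries of
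$\sqrt n(\hat\Delta-\Delta)-n^{-1/2}\sum_i\psi(O_i)$, $\hat V-V_K$,
$\hat\mu-\mu_K$ and $\hat\omega-\omega$ are negligible.
\end{lemma}

\begin{proof}
For $\hat\omega$ this is Chebyshev's inequality. Write $k(i)$ for the cell of
subject $i$. Exactly,
\[
\sqrt n(\hat\Delta-\Delta)=\sum_k\frac{n_k}{\sqrt n}(\hat\Delta_k-\Delta_k)
+n^{-1/2}\sum_i(\Delta_{k(i)}-\Delta).
\]
There are $n^{o(1)}$ cells, so we may treat them one at a time.

Suppose $w_k<n^{-3/4}$. Then $\E(n_k/\sqrt n)\le n^{-1/4}$. The cell contributes
at most $n^{o(1)}(n_k/\sqrt n+n_k^2/n)$ to the first sum above, to the $\varphi$
terms of $n^{-1/2}\sum_i\psi(O_i)$, to $\hat V$ and to $\hat\mu$. For $\hat V$ this
uses $\int dN_{jk}/Y_{jk}^2\le2$. It contributes at most $n^{o(1)}w_k$ to $V_K$
and $\mu_K$. All these terms are negligible.

Suppose $w_k\ge n^{-3/4}$. By Chebyshev's inequality, $n_k/(nw_k)-1$ and
$n_{jk}/(np_jw_k)-1$ are negligible. In particular $n_{jk}\ge n^{1/5}$ outside an
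event of polynomially small probability. Given all arms and cell labels, the
subjects in arm $j$ and cell $k$ satisfy the assumptions of Lemma~\ref{lem:km},
because $C\perp(T,X)\mid A$. Up to a negligible term,
\[
\frac{n_k}{\sqrt n}\{\hat S_{jk}(t)-S_{jk}(t)\}
=-\frac{n_k}{n_{jk}}\,n^{-1/2}\sum_{i:A_i=j,\;k(i)=k}\varphi_{jk,t}(O_i).
\]
The normalized sum has variance at most $2/\eps$, so $n_k/n_{jk}$ may be replaced
by $1/p_j$. This proves the expansion of $\hat\Delta$. It also shows that
$\hat\Delta-\Delta$, and $\hat S_{jk}-S_{jk}$ in these cells, are negligible.

The claim for $\hat\mu$ follows because $\ell$ is H\"older continuous on $[0,1]$.
The first sum in \eqref{eq:Vhat} has terms $\{n_k^2/(n\,n_{jk})\}\hat v_{jk}$, which
differ negligibly from $(w_k/p_j)v_{jk}$. In the second sum every factor is
bounded and differs negligibly from its population value.
\end{proof}

\subsection{Step 3 -- Proof of Theorem~\ref{thm:envelope}(a)}

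Let $\nu$ solve \eqref{eq:test} with $(\mu_K,V_K,\omega)$ in place of the
estimates. The argument is the same with or without the constraint $\nu\ge0$.
Put $\Omega=\operatorname{diag}(\omega)$, $b=\Omega\mu_K$ and
$B=\Omega V_K\Omega+\eps I$. Then $\nu=\Omega z$, where $z$ maximizes
$2z^\top b-z^\top Bz$ over the whole space or over the nonnegative orthant.
Define $\hat z$, $\hat b$ and $\hat B$ from the estimates in the same way.

Both $V_K$ and $\hat V$ are positive semidefinite. The optimality conditions give
$(b-Bz)^\top(\hat z-z)\le0$ and $(\hat b-\hat B\hat z)^\top(z-\hat z)\le0$.
Adding them, and also using $z^\top b=z^\top Bz$, we obtain
\[
\eps\|\hat z-z\|\le\|\hat b-b\|+\|\hat B-B\|\,\|z\|,\qquad
\|z\|\le\|b\|/\eps\le\sqrt K/\eps .
\]
By Lemma~\ref{lem:cells}, $\|\hat\nu-\nu\|$ is negligible. So is $\hat s^2-s_n^2$,
where $s_n^2=\nu^\top V_K\nu+\eps$. Both $\hat s^2$ and $s_n^2$ are at least $\eps$.
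Hence
\begin{equation}\label{eq:linear}
\Gamma^\circ:=\frac{\sqrt n\,\hat\nu^\top(\hat\Delta-\Delta)}{\hat s}
=n^{-1/2}\sum_i\frac{\nu^\top\psi(O_i)}{s_n}+\text{a negligible term}.
\end{equation}
The summands are centered, bounded by $n^{o(1)}$, and have variance at most one.

Take any sequence of laws in $\mathcal M$. Every subsequence has a further
subsequence along which the variance converges. Along it, by Lindeberg's
theorem, $\Gamma^\circ$ tends to a centered normal law, possibly degenerate, with
variance at most one. Therefore
$\limsup_n\sup_{P\in\mathcal M}\Pr_P(\Gamma^\circ>z_\alpha)\le\alpha$. Under $\cH$ we
have $\Gamma=\Gamma^\circ$. Under $\cH_\le$ and with $\hat\nu\ge0$, we have
$\Gamma_+\le\Gamma^\circ$. \qed

\subsection{Step 4 -- Proof of Theorem~\ref{thm:envelope}(b)}

Fix a Cox law. Let $\mathcal I=p(1-p)D\eff^*$, or $p(1-p)D\eff_+^*$ in the
constrained case. By Theorem~\ref{thm:main}(a), $\mathcal I>0$. The two arms now
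have the same cell survival functions. Write $S^K(t)$ for this function in the
cell of $X$. Let $\varphi^K_t$ and $M^K_\infty$ be $\varphi_t$ and $M_\infty$ computed
with $S^K$ in place of $S(\cdot\mid X)$, and let
$\Sigma_K(s,t)=\E(\varphi^K_s\varphi^K_t)$. Then
\[
\psi_t=-\frac{A-p}{p(1-p)}\varphi_t^K,\qquad V_K=\frac{\Sigma_K}{p(1-p)},\qquad
\mu_K(t)=\E(\varphi_t^KM_\infty^K).
\]

\medskip\noindent\textbf{Part A: comparison with the full covariate.}
As in \eqref{eq:condphi}, $\E(\varphi_t^K\mid T,X)=S^K(t)-\one\{T>t\}$. Thus
$\E(\varphi^K_t-\varphi_t\mid T,X)$ is a function of $X$. By \eqref{eq:cond},
$\varphi^K_t-\varphi_t$ is orthogonal to $\int\chi\,dM$ for every bounded $\chi$.
Both $M_\infty$ and the $\varphi_s$ have this form, so
\begin{equation}\label{eq:compare}
\E(\varphi_t^KM_\infty)=\mu(t),\qquad \Sigma_K\succeq\Sigma .
\end{equation}

Martingale convergence at rational times, with monotonicity and continuity, shows
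that $S^K\to S(\cdot\mid X)$ uniformly in time, almost surely. Since
$-\log S^K(\Tt)$ is bounded by the standard exponential variable $-\log S^K(T)$,
uniform integrability gives $\|M_\infty^K-M_\infty\|\to0$. For fixed $t$ with
$G(t)>0$,
\[
\varphi_t^K=S^K(t)\Bigl\{\frac{N(t)}{S^K(\Tt)G(\Tt)}
-\int_0^{t\wedge\Tt}\frac1G\,d\Bigl(\frac1{S^K}\Bigr)\Bigr\}.
\]
The function $1/G$ has bounded variation on $[0,t]$, so $\varphi_t^K\to\varphi_t$
almost surely and boundedly. Hence $\Sigma_K\to\Sigma$ and $\mu_K\to\mu$
pointwise.

\medskip\noindent\textbf{Part B: the noncentrality.}
Let $J_n$ be the maximum of the population objective, and let
$a_n^2=\nu^\top V_K\nu$. For a fixed measure on finitely many grid points with
$G>0$, the penalty in that objective tends to zero. Part A therefore gives
$\liminf_nJ_n\ge\mathcal I$. Optimality along the ray through $\nu$ gives
$J_n=\nu^\top\mu_K\ge a_n^2$.

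Put $\xi_n=\sum_l\nu_l\varphi_{t_l}^K$, so that $\|\xi_n\|^2=p(1-p)a_n^2\le a_n^2$.
Then $J_n=\E(\xi_nM^K_\infty)\le a_n$. Thus $a_n$ stays away from zero, and
$s_n/a_n\to1$. By \eqref{eq:compare},
\[
\frac{\nu^\top\mu}{a_n}=\frac{\E(\xi_nM_\infty)}{a_n}
\ge\frac{J_n}{a_n}-\|M_\infty^K-M_\infty\|\ge\sqrt{J_n}-o(1).
\]
In the other direction, \eqref{eq:envelope} and \eqref{eq:compare} give
\[
(\nu^\top\mu)^2\le\mathcal I\,\frac{\nu^\top\Sigma\nu}{p(1-p)}\le\mathcal Ia_n^2 .
\]
Hence $\nu^\top\mu/s_n\to\sqrt{\mathcal I}$.

\medskip\noindent\textbf{Part C: local power.}
Under $P$ we have $\Delta=0$, so \eqref{eq:linear} is an expansion of the test
statistic. Its summands have variance $a_n^2/s_n^2\to1$. Their covariance with the
score $-\gamma(A-p)M_\infty$ is $\gamma\nu^\top\mu/s_n\to\gamma\sqrt{\mathcal I}$.
By the bivariate Lindeberg theorem and Le Cam's third lemma, the statistic tends
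to $N(\gamma\sqrt{\mathcal I},1)$ under $P_{n,\gamma}$. This is the stated
efficiency. \qed

\end{document}
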